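# Smoothed Complexity of MAP Inference in Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

### Abstract

Maximum a posteriori (MAP) inference in sum-product networks (SPNs) is NP-hard even to approximate, yet solvers that keep a short list of candidates at each node often find the optimum. We determine the complexity of exact MAP inference when an arbitrary SPN is subject to random noise in its evidence or its weights. On the theoretical side, we show that every MAP solution has a parse tree along which it is within a factor $s$ of the optimum of every node, where $s$ is the size of the SPN. We also prove a sharp bound on how many samples remain that close to an optimum under noise. On the algorithmic side, these results yield a solver that is always exact. For $n$ binary query variables observed through Gaussian noise, its expected time is $s^2\,2^{O(\sqrt{n\log s})}$, whatever the height, structure or ambiguity of the SPN. Under the randomized Satisfiability Hypothesis, the power $1/2$ of $n$ is optimal, and without noise the optimal power is $1$.

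## Introduction

An SPN answers marginal queries in linear time (Poon and Domingos 2011). Applications such as decoding and denoising need a most probable assignment instead, and this is much harder to compute.

The problem is tractable for selective SPNs without hidden variables and NP-hard in general (Peharz et al. 2016). Conaty, Mauá, and de Campos (2017) and Mei, Jiang, and Tu (2018) showed that approximation within $2^{s^\epsilon}$ is NP-hard for every $\epsilon<1$. Existing exact solvers use branch and bound (Mei, Jiang, and Tu 2018) or circuit pruning and splitting (Choi, Friedman, and Van den Broeck 2022). Shorvon, Mallmann-Trenn, and Watson (2026) obtain probabilistic certificates by sampling, at a cost that is in general exponential in the min-entropy.

Practice looks better than this theory. Mei, Jiang, and Tu observed that the MAP solution often has a parse tree of high value, and built their K-Best Tree method on this observation. It raises the question of whether keeping few candidates per node can be *provably* exact on all SPNs, once finely tuned inputs are excluded.

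We answer this question by smoothed analysis (Spielman and Teng 2004). An adversary chooses the SPN, and noise then enters through soft evidence or through the weights. A parameter $\Phi$ measures how concentrated the noise is. For Gaussian soft evidence of fixed variance on $n$ binary variables, $\Phi=\Theta(n)$. Our main result (Thm. 4) is an exact solver with expected running time

$$O\!\left(s^2\exp\sqrt{8\Phi\ln s}\right).$$

We also show that time $2^{O(\Phi^{1/2-\epsilon})}\,\mathrm{poly}(s)$ is impossible under the randomized Satisfiability Hypothesis (Thm. 3). For SPNs of polynomial size, noisy evidence therefore moves the complexity of exact MAP from $2^{n^{1\pm o(1)}}$ to $2^{n^{1/2\pm o(1)}}$. We know of no earlier subexponential smoothed bound for this problem.

Our counting bound applies to any discrete objective. It extends the isolation lemma (Mulmuley, Vazirani, and Vazirani 1987) in the continuous form of Beier and Vöcking (2006), which controls the second-best solution. Röglin and Teng (2009) studied gaps among several top solutions. We need to count superpolynomially many, and do so by combining the shattering lemma of Pajor (1985) with a volume estimate. The pruning rule of our solver is a form of beam thresholding, a familiar heuristic in parsing (Goodman 1997).

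## Background

We mostly use the notation of Mei, Jiang, and Tu (2018). The variables $\mathbf X=\{X_1,\dots,X_n\}$ have finite value sets $\mathbf{val}(X_i)$. A *sample* is a joint value of a set of variables, and $\mathbf x[\mathbf Y]$ is the restriction of $\mathbf x$ to $\mathbf Y$.

### Sum-product networks

An SPN $\mathcal S$ is a rooted directed acyclic graph. Its leaves are indicators $\lambda_{X=a}$, and its other nodes are products and nonnegatively weighted sums. Its size $s$ counts nodes and arcs. The scope $\mathbf{sc}(\mathsf N)$ is the set of variables below node $\mathsf N$. All our SPNs are *complete* (children of a sum have equal scopes) and *decomposable* (children of a product have disjoint scopes).

MAP inference maximizes over query variables, with evidence variables fixed and hidden variables summed out. MAX is the case in which all variables are queried. The linear-time MAP2MAX procedure of Mei, Jiang, and Tu reduces MAP to MAX. Taking the root to be a sum, it evaluates the nodes that have no query variable, multiplies their values into the remaining weights, and deletes them. We therefore work with MAX.

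We also delete arcs of weight zero and nodes that are identically zero. If the root is zero, the problem is trivial. Every remaining node has a positive maximum $\mathsf N^*$, and we define

$$\mathbf{near}_t(\mathsf N)=\{\mathbf y\in\mathbf{val}(\mathbf{sc}(\mathsf N)) : \mathsf N(\mathbf y)\ge e^{-t}\,\mathsf N^*\}.$$

**Definition 1** (Parse Tree)**.** A parse tree of a node $\mathsf M$ is obtained by starting at $\mathsf M$ and following one arc out of each sum reached and all arcs out of each product reached. Its value $w(\mathcal T)$ is the product of its weights.

By completeness and decomposability, $\mathcal T$ is a tree with exactly one leaf for each variable of $\mathbf{sc}(\mathsf M)$. It thus determines a sample $\mathbf y$, and we write $\mathcal T\sim\mathbf y$. Expanding the products gives (Zhao, Poupart, and Gordon 2016)

$$\mathsf M(\mathbf y)=\sum_{\mathcal T\sim\mathbf y}w(\mathcal T).\tag{1}$$

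### Noise models

Soft evidence assigns a log-likelihood $h_i(a)$ to each value $a$ of each $X_i$. The objective becomes $\mathcal S(\mathbf x)\exp\sum_i h_i(x_i)$. To compute it, we let $\lambda_{X_i=a}$ evaluate to $e^{h_i(a)}$ instead of $1$ when $x_i=a$. We include these factors in $w(\mathcal T)$, so Eq. 1 still holds.

**Definition 2** (Noisy Evidence)**.** Random soft evidence has parameter $\Phi$ if the vectors $h_1,\dots,h_n$ are independent, each difference $h_i(a)-h_i(b)$ with $a\ne b$ has a density bounded by $\phi_{i,a,b}$, and

$$\Phi=\sum_i\Phi_i,\qquad \Phi_i=\sum_{\{a,b\}}\phi_{i,a,b}.$$

The main example is the *Gaussian channel*. An arbitrary signal $\mathbf x^\circ\in\{-1,1\}^n$ is observed as $o_i=x_i^\circ+\sigma g_i$, with independent standard Gaussians $g_i$. Then $h_i(1)-h_i(-1)=2o_i/\sigma^2$, so $\Phi=\sigma n/\sqrt{8\pi}$. Here the noise is part of the task, and the noisy MAX problem is exactly MAP denoising under the prior $\mathcal S$.

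For the second model, say that a sum arc $(\mathsf S,\mathsf C)$ *carries* an indicator $\lambda$ if $\mathsf C$ is a leaf labeled $\lambda$, or is a product from which such a leaf can be reached through products only. Let $r_\lambda$ be the number of sum arcs that carry $\lambda$.

**Definition 3** (Noisy Weights)**.** The weight of each sum arc $e$ is multiplied by $\exp(\sigma g_e)$, where the $g_e$ are independent standard Gaussians. The weights are not renormalized. The parameter of this model is

$$\Phi=\frac1{\sigma\sqrt{2\pi}}\sum_\lambda\sqrt{r_\lambda}.$$

We always have $\Phi\le s^{3/2}/\sigma$. If all parents of leaves are sums, then $\sum_\lambda r_\lambda\le s$ and so $\Phi\le s/\sigma$. This covers SPNs built on univariate distributions (Gens and Domingos 2013).

Both models are preserved by MAP2MAX. Soft evidence on the query variables commutes with it. It multiplies the surviving weights by factors that depend only on deleted weights, and we can condition on the latter. Our upper bounds thus hold for MAP with any fixed evidence and hidden variables. Unless stated otherwise, node values refer to the SPN after the noise is applied.

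## Theoretical results

### Parse trees of a MAX solution

A maximizer of a sum need not maximize any of its children, which is why dynamic programming fails. One might expect the loss to multiply from level to level. The following lemma shows that it does not. It holds with or without noise.

**Lemma 1.** *Let $\mathsf M$ be a node of an SPN of size $s$, and let $\mathbf x$ maximize $\mathsf M$. There is a parse tree $\mathcal T\sim\mathbf x$ of $\mathsf M$ such that $\mathbf x[\mathbf{sc}(\mathsf N)]\in\mathbf{near}_{\ln s}(\mathsf N)$ for every node $\mathsf N$ of $\mathcal T$.*

*Proof.* For a node $\mathsf N$ at or below $\mathsf M$, let $W_{\mathsf N}(\mathbf y)$ be the total value of the parse trees $\mathcal T\sim\mathbf y$ of $\mathsf M$ that contain $\mathsf N$. Such a tree splits uniquely into a parse tree of $\mathsf N$ and an outer part, whose indicators belong to variables outside $\mathbf{sc}(\mathsf N)$. Any outer part can be combined with any parse tree of $\mathsf N$. This gives the usual inside-outside factorization (cf. Darwiche 2003)

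$$W_{\mathsf N}(\mathbf y)=\mathsf N(\mathbf y)\,D_{\mathsf N}(\mathbf y),$$

where $D_{\mathsf N}\ge0$ does not depend on the variables in $\mathbf{sc}(\mathsf N)$.

Obtain $\mathbf x'$ from $\mathbf x$ by replacing its values on $\mathbf{sc}(\mathsf N)$ with a maximizer of $\mathsf N$. Then

$$\mathsf N^*D_{\mathsf N}(\mathbf x)=W_{\mathsf N}(\mathbf x')\le\mathsf M(\mathbf x')\le\mathsf M^*,$$

so $W_{\mathsf N}(\mathbf x)\le\mathsf M^*\,\mathsf N(\mathbf x)/\mathsf N^*$.

Call $\mathsf N$ bad if $\mathsf N(\mathbf x)<\mathsf N^*/s$. A bad node has $W_{\mathsf N}(\mathbf x)<\mathsf M^*/s$, and there are at most $s$ bad nodes. The parse trees of $\mathbf x$ that contain a bad node therefore have total value less than $\mathsf M^*$. By Eq. 1, all parse trees of $\mathbf x$ together have value $\mathsf M^*$, so one of them contains no bad node. $\square$

A factor linear in $s$ is necessary. The sum of the $k\ge 2$ nodes $\lambda_{X=j}+\frac2k\lambda_{X=0}$, for $1\le j\le k$, is maximized at $X=0$. At that value each of these nodes attains only $2/k$ of its maximum.

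### Number of near-optimal samples

Without noise, $\mathbf{near}_{\ln s}(\mathsf N)$ may contain every sample. We now show that noise makes it small.

A *cube* is a set $J\subseteq\{1,\dots,n\}$ together with a pair of distinct values $\{a_j,b_j\}\subseteq\mathbf{val}(X_j)$ for each $j\in J$. A set $A$ of samples *shatters* the cube if every element of $\prod_{j\in J}\{a_j,b_j\}$ is the restriction of a member of $A$. The cube with $J=\emptyset$ is shattered exactly when $A\neq\emptyset$.

**Lemma 2.** *Every $A\subseteq\mathbf{val}(\mathbf X)$ shatters at least $|A|$ cubes.*

This is the lemma of Pajor (1985), with shattering in the multivalued sense of Natarajan (1989). A proof follows the references. The next lemma uses the classical argument for the isodiametric inequality.

**Lemma 3.** *Let $k\ge1$, $t\ge0$ and $G:\{0,1\}^k\to\mathbb R$. Let $B$ be the set of $u\in\mathbb R^k$ for which the $2^k$ numbers $G(z)+u\cdot z$ all lie within $t$ of each other. Then $\operatorname{vol}(B)\le(2t)^k/k!$.*

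*Proof.* The set $B$ is closed and convex, and we may assume it is nonempty. Take $u,v\in B$. Set $z_j=1$ if $u_j\ge v_j$ and $z_j=0$ otherwise, and let $z'$ be the complement of $z$. Both

$$G(z)-G(z')+u\cdot(z-z')\quad\text{and}\quad G(z)-G(z')+v\cdot(z-z')$$

lie in $[-t,t]$, and their difference is $\|u-v\|_1$. Hence $B-B$ lies in the $\ell_1$ ball of radius $2t$, which has volume $(4t)^k/k!$.

The Brunn–Minkowski inequality (see Gardner 2002) states that $\operatorname{vol}(B+B')^{1/k}\ge\operatorname{vol}(B)^{1/k}+\operatorname{vol}(B')^{1/k}$ for nonempty compact convex sets in $\mathbb R^k$. Taking $B'=-B$ gives $2^k\operatorname{vol}(B)\le(4t)^k/k!$. $\square$

We also need an elementary estimate. For nonnegative numbers $\Phi_j$ with sum $\Phi$,

$$\sum_J\frac{(2t)^{|J|}}{|J|!}\prod_{j\in J}\Phi_j\;\le\;\sum_{k\ge0}\frac{(2\Phi t)^k}{(k!)^2}\;\le\;\Big(\sum_{k\ge0}\frac{(2\Phi t)^{k/2}}{k!}\Big)^2=\exp\sqrt{8\Phi t}.\tag{2}$$

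**Theorem 1.** *Let $F:\mathbf{val}(\mathbf X)\to\mathbb R\cup\{-\infty\}$ be any function that is finite somewhere, and let $h$ be as in Def. 2. Let $A$ be the set of samples at which $F(\mathbf x)+\sum_ih_i(x_i)$ is within $t$ of its maximum. Then*

$$\mathbb E|A|\le\exp\sqrt{8\Phi t}.$$

*In particular, under noisy evidence every node satisfies $\mathbb E|\mathbf{near}_t(\mathsf N)|\le\exp\sqrt{8\Phi t}$.*

*Proof.* Fix a cube with $|J|=k\ge1$, and condition on $h_i$ for all $i\notin J$. Put $u_j=h_j(b_j)-h_j(a_j)$ for $j\in J$. For $z\in\{0,1\}^J$, let $G(z)$ be the maximum of $F(\mathbf x)+\sum_{i\notin J}h_i(x_i)$ over the samples with $x_j=a_j$ where $z_j=0$ and $x_j=b_j$ where $z_j=1$. The conditioning fixes $G$.

The maximum of the full objective over the same samples is

$$G(z)+u\cdot z+\sum_{j\in J}h_j(a_j).$$

If $A$ shatters the cube, all these numbers lie within $t$ of the global maximum, and none exceeds it. Their last term does not depend on $z$. So $G$ is finite and $u$ belongs to the set $B$ of Lemma 3.

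The density of $u$ is at most $\prod_{j\in J}\phi_{j,a_j,b_j}$. The cube is therefore shattered with probability at most

$$\frac{(2t)^k}{k!}\prod_{j\in J}\phi_{j,a_j,b_j}.$$

Summing over all cubes and applying Lemma 2 bounds $\mathbb E|A|$ by the left side of Eq. 2. For a node, take $F$ to be the logarithm of its noise-free value, as a function of the variables in its scope. $\square$

The left side of Eq. 2 is attained exactly. Take binary variables and $F=0$, let each $u_j$ be uniform on $[-\frac1{2\phi},\frac1{2\phi}]$, and let $t\le\frac1{2\phi}$. Flipping a set $J$ in the optimum costs $\sum_{j\in J}|u_j|$, which is at most $t$ with probability $(2\phi t)^{|J|}/|J|!$. In this range, no interaction among the variables produces more near-optimal samples on average than $F=0$ does.

**Theorem 2.** *Under noisy weights (Def. 3), every node satisfies $\mathbb E|\mathbf{near}_t(\mathsf N)|\le\exp\sqrt{8\Phi t}$.*

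*Proof.* Identify each sample $\mathbf y$ of $\mathbf{sc}(\mathsf N)$ with its 0/1 vector of indicators. A cube is now just a set $J$ of indicators. Write $\lambda_J(\mathbf y)\in\{0,1\}^J$ for the corresponding subvector.

Fix $J$ with $|J|=k\ge1$. The support of $\mathsf N$ does not depend on the noise. We may assume that it shatters $J$, since otherwise $\mathbf{near}_t(\mathsf N)$ never does. Then no indicator of $J$ is constant on the support. Hence, whenever such an indicator occurs in a parse tree of $\mathsf N$, there is a sum arc above it in that tree. The lowest such arc is the only arc of the tree that carries it.

Let $R$ be the 0/1 matrix with a row for each sum arc and a column for each $\lambda\in J$, recording which arcs carry which indicators. Let $\tau_{\mathcal T}$ be the 0/1 vector of the sum arcs used by a parse tree $\mathcal T$ of $\mathsf N$. We have just shown that

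$$R^\top\tau_{\mathcal T}=\lambda_J(\mathbf y)\quad\text{whenever }\mathcal T\sim\mathbf y.\tag{3}$$

Every vector of $\{0,1\}^J$ occurs on the right, so $R$ has rank $k$.

Write the noise vector as $\sigma g=Ru+g^\perp$, with $g^\perp$ orthogonal to the columns of $R$. Then $u$ is independent of $g^\perp$ and is Gaussian with covariance $\sigma^2(R^\top R)^{-1}$. By Hadamard's inequality, its density is at most

$$\frac{\sqrt{\det R^\top R}}{(\sigma\sqrt{2\pi})^k}\le\prod_{\lambda\in J}\frac{\sqrt{r_\lambda}}{\sigma\sqrt{2\pi}}.$$

By Eq. 3, the component $Ru$ multiplies the value of every $\mathcal T\sim\mathbf y$ by the same factor $\exp(u\cdot\lambda_J(\mathbf y))$. Thus

$$\ln\mathsf N(\mathbf y)=F(\mathbf y)+u\cdot\lambda_J(\mathbf y),$$

where $F$ is determined by $g^\perp$. Condition on $g^\perp$, and set $G(z)=\max\{F(\mathbf y):\lambda_J(\mathbf y)=z\}$. If $\mathbf{near}_t(\mathsf N)$ shatters $J$, then $u$ lies in the set $B$ of Lemma 3. This has probability at most $(2t)^k/k!$ times the density bound. Summing over $J$ and applying Lemma 2 and Eq. 2 completes the proof. $\square$

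### Smoothed hardness

Thms. 1 and 2 will give a solver with a square root in the exponent. We first show that no solver can achieve a smaller power.

We assume the randomized form of the *Satisfiability Hypothesis* (SH) of Stearns and Hunt (1990): for no $\epsilon>0$ can a bounded-error algorithm decide 3-SAT with $m$ clauses in time $2^{O(m^{1-\epsilon})}$. The recent refutations of the Exponential Time Hypothesis do not contradict SH (MIT Hardness Group et al. 2026). Without noise, SH rules out time $2^{O(n^{1-\epsilon})}\mathrm{poly}(s)$, because a mixture over clauses computes the number of satisfied clauses (Conaty, Mauá, and de Campos 2017). We make that construction robust to noise.

We use the quasi-linear PCP theorem (Dinur 2007, building on Ben-Sasson and Sudan 2008). It provides a constant $\gamma\in(0,1)$ and a polynomial-time map from 3-CNFs with $m$ clauses to 3-CNFs with $M\le m\,(\log m)^{O(1)}$ clauses. Satisfiable formulas map to satisfiable formulas. Unsatisfiable formulas map to formulas in which no assignment satisfies more than $(1-\gamma)M$ clauses.

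Inputs have finite precision here. Each weight and likelihood is rounded so that its logarithm changes by at most $s^{-2}$. A parse tree involves at most $s$ of these numbers, so every node value changes by a factor between $e^{-1/s}$ and $e^{1/s}$.

**Theorem 3.** *Assume randomized SH, and fix $\sigma>0$ and $0<\epsilon<1/2$. In each of the following settings, no algorithm running in time $2^{O(n^{1/2-\epsilon})}$ solves MAX with probability at least $2/3$ for every SPN over $n$ binary variables:*

*(a) $s=O(n)$, and the evidence comes from the Gaussian channel applied to a sample drawn from the SPN itself;*

*(b) $s=O(n^6)$, every $r_\lambda$ equals $1$, and the weights are noisy as in Def. 3.*

*In both settings $\Phi=\Theta(n)$.*

*Proof.* Apply the PCP map to a given formula. Let the result have $M$ clauses and $N\le3M$ variables. We may assume that $M$ exceeds any fixed constant. The idea is to represent each formula variable by the parity of a long block. Some variable in the block will receive almost neutral evidence, so the parity will be cheap to change.

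*The SPN.* Let $c\in(0,1]$ be a constant depending on $\sigma$, specified below. Put $r=\lceil60M/(c\gamma)\rceil$ and $n=Nr$. For each formula variable $v$, create variables $X_{v,1},\dots,X_{v,r}$ with values $\pm1$. For $b=\pm1$, define

$$\mathsf E^b_{v,1}=\lambda_{X_{v,1}=b},\qquad \mathsf E^b_{v,j}=\mathsf E^b_{v,j-1}\lambda_{X_{v,j}=1}+\mathsf E^{-b}_{v,j-1}\lambda_{X_{v,j}=-1}.$$

The node $\mathsf E^b_{v,r}$ indicates that the block has product $b$, which we read as the truth value of $v$. The node $\mathsf U_v=\mathsf E^1_{v,r}+\mathsf E^{-1}_{v,r}$ is identically $1$.

For each clause and each satisfying assignment $(b_v)$ of its variables, form the product of the nodes $\mathsf E^{b_v}_{v,r}$ for these variables and the nodes $\mathsf U_v$ for all others. The root adds these products with unit weights. This SPN is complete and decomposable, and has size $O(Nr+MN)=O(n)$. Its noise-free value $f(\mathbf x)$ is the number of clauses satisfied by the block parities of $\mathbf x$.

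*Setting (a).* Put $u_i=h_i(1)-h_i(-1)$. Then $|u_i|=2|1+\sigma x_i^\circ g_i|/\sigma^2$. The numbers $x_i^\circ g_i$ are independent standard Gaussians, whatever the distribution of $\mathbf x^\circ$.

*Setting (b).* Use one leaf per indicator, and route all uses of that leaf through a single one-child sum of weight $1$. Then every $r_\lambda=1$. The noise on these arcs acts as soft evidence with independent differences $u_i\sim\mathcal N(0,2\sigma^2)$.

Replace every other sum arc by a bundle of $n^5$ arcs of weight $n^{-5}e^{-\sigma^2/2}$, each leading to the old child through a new one-child product. The noisy total weight of a bundle has mean $1$ and variance $O(n^{-5})$. By Chebyshev's inequality, with probability $1-O(1/n)$ all $O(n)$ bundles have total weight within $n^{-3/2}$ of $1$. In that event the bundles change the value of every sample by a factor $1\pm O(n^{-1/2})$.

*Analysis.* In both settings the $|u_i|$ are independent and identically distributed. Their density is bounded below on $[0,1]$, so we can choose $c$ with $\Pr(|u_i|\le z)\ge cz$ for $0\le z\le1$.

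Let $p(\mathbf x)$ be the sum of $|u_i|$ over the variables at which $\mathbf x$ takes the less likely value. Up to a common positive factor, and with probability $1-o(1)$, the rounded noisy SPN computes

$$(1\pm o(1))\,f(\mathbf x)\,e^{-p(\mathbf x)}$$

uniformly in $\mathbf x$.

Let $\Delta=\sum_v\min_j|u_{v,j}|$. Every vector of parities is attained by a sample with $p(\mathbf x)\le\Delta$: start from the more likely values, and flip the cheapest variable in each block whose parity is wrong. For $Y_v=\min(1,\min_j|u_{v,j}|)$ we have

$$\mathbb EY_v\le\int_0^1(1-cz)^r\,dz\le\frac1{cr}.$$

Hence $\mathbb E\sum_vY_v\le\gamma/20$. With probability at least $9/10$ we have $\sum_vY_v<\gamma/2$, and in that case $\Delta=\sum_vY_v$.

Now generate the noisy input, which takes polynomial time up to statistical error $o(1)$. Run the supposed algorithm, and accept if its output $\hat{\mathbf x}$ has $f(\hat{\mathbf x})>(1-\gamma)M$. An unsatisfiable formula is never accepted. For a satisfiable formula, with probability at least $2/3-1/10-o(1)>1/2$,

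$$f(\hat{\mathbf x})\ge f(\hat{\mathbf x})e^{-p(\hat{\mathbf x})}\ge(1-o(1))\,Me^{-\gamma/2}>(1-\gamma)M.$$

Since $n\le m^2(\log m)^{O(1)}$, this decides 3-SAT with one-sided error in time $2^{O(m^{1-\epsilon})}$, contradicting SH. $\square$

The same construction shows why Def. 2 requires a density. Suppose each $u_i$ is $0$ or $1$ with equal probability. Blocks of length $\lceil\log_2(10N)\rceil$ then give $\Delta=0$ with probability at least $9/10$. For such noise, SH still rules out time $2^{O(n^{1-\epsilon})}\mathrm{poly}(s)$.

## Exact solver

Lemma 1 suggests keeping, at each node, the candidates whose value is within a factor $s$ of the best one. We call the resulting solver Near-Best Samples (NBS) and show it in Algorithm 1. It makes one bottom-up pass, is deterministic, and does not need to know the noise model.

**Algorithm 1** Calculate $\mathbf x=NBS(\mathcal S)$

1. **for all** nodes $\mathsf N$, children before parents, **do**
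2. $\quad$ **if** $\mathsf N$ is a leaf $\lambda_{X=a}$ **then** $\mathbf C_{\mathsf N}\leftarrow\{a\}$
3. $\quad$ **if** $\mathsf N$ is a sum **then** $\mathbf C_{\mathsf N}\leftarrow\bigcup_{\mathsf C\in\mathbf{ch}(\mathsf N)}\mathbf L_{\mathsf C}$ $\quad\triangleright$ $\mathbf{ch}(\mathsf N)$: the children of $\mathsf N$
4. $\quad$ **if** $\mathsf N$ is a product **then** $\mathbf C_{\mathsf N}\leftarrow\prod_{\mathsf C\in\mathbf{ch}(\mathsf N)}\mathbf L_{\mathsf C}$ $\quad\triangleright$ not built explicitly
5. $\quad$ $b_{\mathsf N}\leftarrow\max\{\mathsf N(\mathbf y):\mathbf y\in\mathbf C_{\mathsf N}\}$
6. $\quad$ $\mathbf L_{\mathsf N}\leftarrow\{\mathbf y\in\mathbf C_{\mathsf N}:\mathsf N(\mathbf y)\ge b_{\mathsf N}/s\}$, sorted by decreasing value
7. **return** the first sample in the list of the root

**Theorem 4.** *NBS returns an exact MAX solution on every input. Under noisy evidence or noisy weights with parameter $\Phi$, its expected number of operations is*

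$$O\!\left(s^2\exp\sqrt{8\Phi\ln s}\right).$$

*Proof.* Fix any node $\mathsf M$, a maximizer $\mathbf x$ of $\mathsf M$, and the tree $\mathcal T$ of Lemma 1. We show by induction from the leaves of $\mathcal T$ that $\mathbf x[\mathbf{sc}(\mathsf N)]\in\mathbf L_{\mathsf N}$ for every node $\mathsf N$ of $\mathcal T$.

At a leaf, this sample is the only candidate. At a sum, it is a candidate because it is in the list of the child chosen by $\mathcal T$. At a product, it is a candidate because its restrictions are in the lists of all the children. In each case it survives Line 6, since

$$\mathsf N(\mathbf x)\ge\mathsf N^*/s\ge b_{\mathsf N}/s.$$

Thus $b_{\mathsf M}=\mathsf M^*$ for every node $\mathsf M$. This proves exactness, and it also gives

$$\mathbf L_{\mathsf M}\subseteq\mathbf{near}_{\ln s}(\mathsf M).\tag{4}$$

We now count operations, storing each sample as a bit vector of indicators together with its value. At a sum, each element of a child's list costs $O(s)$ operations, which cover duplicate removal with a trie and one evaluation of $\mathsf N$.

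At a product, a tuple survives exactly when $\prod_{\mathsf C}\mathsf C(\mathbf y)/b_{\mathsf C}\ge1/s$. Every factor is at most $1$. We enumerate tuples depth-first, one child at a time, and stop scanning a sorted list as soon as the running product drops below $1/s$. Every accepted partial tuple extends to a surviving tuple, by taking the first element of each remaining list. The enumeration therefore costs $O(s)$ per element of $\mathbf L_{\mathsf N}$.

Sorting also costs $O(s)$ per element, since $|\mathbf L_{\mathsf N}|\le2^s$. The total is

$$O\Big(s\sum_{\text{nodes }\mathsf N}|\mathbf L_{\mathsf N}|+s\sum_{\text{arcs }(\mathsf N,\mathsf C)}|\mathbf L_{\mathsf C}|\Big).$$

The two sums have $s$ terms altogether. By Eq. 4 and Thm. 1 or Thm. 2, each term has expectation at most $\exp\sqrt{8\Phi\ln s}$. $\square$

Real arithmetic is not essential. With the rounding described before Thm. 3, NBS solves the rounded instance exactly, and its lists lie in the sets $\mathbf{near}_{\ln s+2/s}$ of the unrounded instance. The bound then holds with $\ln s+2/s$ in place of $\ln s$. Node values are multilinear in the input numbers, so each operation takes time polynomial in the input length.

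Table 1 lists some instances of Thm. 4. By the second row, log-likelihood noise as small as $n^{-0.99}$ already gives subexponential time on SPNs of polynomial size.

| Noise | Expected time, up to a factor $s^2$ |
|---|---|
| Gaussian channel with noise level $\sigma$, binary variables | $2^{O(\sqrt{\sigma n\log s})}$ |
| Gaussian log-likelihood ratios with standard deviation $\eta$, binary variables | $2^{O(\sqrt{(n/\eta)\log s})}$ |
| Noisy weights, all parents of leaves are sums | $2^{O(\sqrt{(s/\sigma)\log s})}$ |
| Noisy weights, any SPN | $2^{O(s^{3/4}\sqrt{(\log s)/\sigma})}$ |

Table 1: Running time of NBS.

The result transfers to models that compile into SPNs. A Bayesian network on $N$ binary variables with a given elimination order of width $w$ compiles into an SPN of size $2^{O(w)}\mathrm{poly}(N)$ (Darwiche 2003). Suppose $n$ query variables are observed through a fixed Gaussian channel. Exact MAP with any set of hidden variables then takes expected time

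$$\mathrm{poly}(N)\,2^{O\left(w+\sqrt{n(w+\log N)}\right)}.$$

The order need not eliminate the hidden variables first. Without noise, this problem is hard to approximate even on trees with unbounded domains (De Campos 2011).

## Approximate solvers

We finish by examining what noise does for existing methods, and then give a version of NBS with a fixed budget.

### Existing methods

K-Best Tree (KBT) evaluates the samples of the $K$ parse trees of highest value (Mei, Jiang, and Tu 2018). Its authors attributed the difficulty of an instance to ambiguity. Our counting bounds make this quantitative.

**Proposition 1.** *Suppose every sample has at most $a$ parse trees. In either noise model, KBT is exact with probability at least $1-\delta$ if $K\ge(a/\delta)\exp\sqrt{8\Phi\ln a}$.*

*Proof.* Let $\mathsf R$ be the root. A MAX solution has a parse tree of value at least $\mathsf R^*/a$. Every tree of at least this value corresponds to a sample in $\mathbf{near}_{\ln a}(\mathsf R)$, so there are at most $a\,|\mathbf{near}_{\ln a}(\mathsf R)|$ such trees. By Thm. 1 or Thm. 2 and Markov's inequality, this number exceeds $K$ with probability at most $\delta$. $\square$

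With exponential ambiguity, noise does not rescue KBT. Consider

$$\prod_{i=1}^n\left(\lambda_{X_i=-1}+\tfrac12\lambda_{X_i=1}+\tfrac12\lambda_{X_i=1}\right),$$

where each sum has three separate leaves. Let $h_i(-1)=0$, and let the $h_i(1)$ be independent standard Gaussians. Put $I=\{i:0<h_i(1)<\ln2\}$. Each index lies in $I$ with probability greater than $0.255$, so $|I|\ge n/4$ with probability $1-e^{-\Omega(n)}$.

The MAX solution sets $X_i=1$ on $I$. Each of its parse trees is strictly improved by switching any nonempty subset of $I$ to $-1$. Hence KBT needs $K\ge2^{n/4}$.

The exact solver of Mei, Jiang, and Tu is also exponential on this input. Each marginal or forward checking step discards samples of total value at most $\mathsf R^*$, and each leaf of the search handles one sample. The total value of all samples is at least $(3/2)^{|I|}\mathsf R^*$, so at least $(3/2)^{n/4}$ steps are needed.

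### K-Best Sample method

The example shows that a solver should rank samples by their full value instead of ranking parse trees. Replace Line 6 of Algorithm 1 by keeping the $K$ candidates of highest value. We call this method K-Best Sample (KBS). For $K=1$ it is the Argmax-Product algorithm of Conaty, Mauá, and de Campos (2017). If products are handled by the pairwise merging used in KBT, it takes $O(sK(s+\log K))$ operations.

We say a run is *certified* if, at every node $\mathsf N$, all discarded candidates have value below $b_{\mathsf N}/s$. This can be checked by computing one extra candidate per node.

**Proposition 2.** *A certified run of KBS is exact, on any input. In either noise model, the run is certified with probability at least $1-\delta$ if $K\ge(s/\delta)\exp\sqrt{8\Phi\ln s}$.*

*Proof.* A certified run discards no candidate in $\mathbf{near}_{\ln s}(\mathsf N)$, because $b_{\mathsf N}\le\mathsf N^*$. This is all that the induction in the proof of Thm. 4 requires, so the run is exact.

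For the stated $K$, Markov's inequality and a union bound show that, with probability at least $1-\delta$, every node has $|\mathbf{near}_{\ln s}(\mathsf N)|\le K$. Candidates in this set outrank all others, so none of them is discarded. The same induction gives $b_{\mathsf N}=\mathsf N^*$ at every node. Every discarded candidate thus has value below $b_{\mathsf N}/s$. $\square$

## Conclusion

On the theoretical side, we showed that a MAX solution stays within a factor $s$ of optimal along some parse tree, and that noise leaves only $\exp\sqrt{8\Phi\ln s}$ such samples per node in expectation. On the algorithmic side, these facts give an exact solver with subexponential smoothed running time and a $K$-best method that can certify its answer. Under randomized SH, the power $1/2$ of $\Phi$ cannot be improved.

Our lower bound does not settle the logarithmic factor in the exponent, or the best dependence on $s$ alone under noisy weights. We have not run experiments, so the list sizes needed on learned SPNs remain to be measured.

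## References

Beier, R., and Vöcking, B. 2006. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*

Ben-Sasson, E., and Sudan, M. 2008. Short PCPs with polylog query complexity. *SIAM J. Comput.*

Choi, Y.; Friedman, T.; and Van den Broeck, G. 2022. Solving marginal MAP exactly by probabilistic circuit transformations. In *AISTATS*.

Conaty, D.; Mauá, D. D.; and de Campos, C. P. 2017. Approximation complexity of maximum a posteriori inference in sum-product networks. In *UAI*.

Darwiche, A. 2003. A differential approach to inference in Bayesian networks. *JACM*.

De Campos, C. P. 2011. New complexity results for MAP in Bayesian networks. In *IJCAI*.

Dinur, I. 2007. The PCP theorem by gap amplification. *JACM*.

Gardner, R. J. 2002. The Brunn–Minkowski inequality. *Bull. Amer. Math. Soc.*

Gens, R., and Domingos, P. 2013. Learning the structure of sum-product networks. In *ICML*.

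Goodman, J. 1997. Global thresholding and multiple-pass parsing. In *EMNLP*.

Mei, J.; Jiang, Y.; and Tu, K. 2018. Maximum a posteriori inference in sum-product networks. In *AAAI*. arXiv:1708.04846.

MIT Hardness Group; Brunner, J.; Demaine, E. D.; Frei, F.; Gomez, T.; Hecher, M.; Li, J.; and Lynch, J. 2026. ETH is dead, long live SH. arXiv:2611.02650.

Mulmuley, K.; Vazirani, U. V.; and Vazirani, V. V. 1987. Matching is as easy as matrix inversion. *Combinatorica*.

Natarajan, B. K. 1989. On learning sets and functions. *Machine Learning*.

Pajor, A. 1985. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.

Peharz, R.; Gens, R.; Pernkopf, F.; and Domingos, P. 2016. On the latent variable interpretation in sum-product networks. *TPAMI*.

Poon, H., and Domingos, P. 2011. Sum-product networks: A new deep architecture. In *UAI*.

Röglin, H., and Teng, S.-H. 2009. Smoothed analysis of multiobjective optimization. In *FOCS*.

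Shorvon, M.; Mallmann-Trenn, F.; and Watson, D. S. 2026. Probably approximately correct maximum a posteriori inference. arXiv:2601.16083.

Spielman, D. A., and Teng, S.-H. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *JACM*.

Stearns, R. E., and Hunt, H. B., III. 1990. Power indices and easier hard problems. *Mathematical Systems Theory*.

Zhao, H.; Poupart, P.; and Gordon, G. 2016. A unified approach for learning the parameters of sum-product networks. In *NIPS*.

## Proof of Lemma 2

**Lemma 2.** *Every $A\subseteq\mathbf{val}(\mathbf X)$ shatters at least $|A|$ cubes.*

*Proof.* We use induction on $n$. The case $n=0$ is immediate. For $a\in\mathbf{val}(X_n)$, let $A_a$ be the set of samples of the first $n-1$ variables whose extension by $a$ lies in $A$. For a cube $Q$ on the first $n-1$ variables, let $d(Q)$ be the number of sets $A_a$ that shatter it. The induction hypothesis gives

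$$\sum_Qd(Q)\ge\sum_a|A_a|=|A|.$$

If $d(Q)\ge1$, then $A$ shatters $Q$. Whenever two sets $A_a$ and $A_b$ with $a\ne b$ both shatter $Q$, the set $A$ also shatters the extension of $Q$ by the pair $\{a,b\}$ in coordinate $n$. So $Q$ gives rise to $1+\binom{d(Q)}2\ge d(Q)$ cubes shattered by $A$. Different cubes $Q$ give rise to different cubes, and summing over $Q$ proves the claim. $\square$
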